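# Minimax Optimal Bandit Data-Driven Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit data-driven optimization, a planner repeatedly predicts $d$-dimensional labels for $n$ individuals from $m$ features, chooses their interventions, and pays a cost that is only partly modeled. Shi, Wu, Ghani and Fang introduced this problem. They stated a regret bound of $\tilde O(n\sqrt{dmT})$ over $T$ rounds, and of $\tilde O(m^{1/3}d^{2/3}nT^{2/3})$ when interventions shift the labels linearly. We prove that, without initial data, the minimax regret in both cases is $\Theta(\min\{nT,\ n+\sqrt{d(d+m)nT}\})$, with no logarithmic factors. More generally, we determine the minimax regret up to universal constants for every size of the initial dataset and every level of aggregation of the cost feedback. Our algorithm, PROPS, needs no coverage assumption on the features, and its regret bound extends to any supervised learner.

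## 1 Introduction

Organizations that act on predictions seldom know their whole objective. A food rescue platform can predict which volunteers will respond to a notification, but it learns the cost of annoying them only by sending notifications. Shi et al. (2022) formalized this situation as bandit data-driven optimization. The cost has a known part, which depends on a label that can be predicted from features, and an unknown part, which is observed only through bandit feedback.

Their algorithm, PROOF, combines least squares with optimism. Its analysis leaves four questions open. First, the regret bound grows linearly in the number $n$ of individuals per round, and no lower bound is given. Second, the rate worsens to $T^{2/3}$ when interventions change the labels. Third, PROOF needs a separate cost report for each individual, whereas the framework itself provides one total per round. Fourth, the bound does not improve with the historical data that motivate the framework.

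We answer all four. Let $N=nT$, and let $n_0$ be the size of the initial dataset. Suppose costs are reported for groups of $b$ individuals, with noise of standard deviation $\tau$. Put $\iota=1$ if interventions have an unknown linear effect on the labels, and $\iota=0$ if they have no effect. For linear labels, we show that the minimax regret is within universal constant factors of

$$
\mathcal R=\min\left\{N,\ \ n+bd+\tau d\sqrt{\frac Nb}+N\sqrt{\frac{dm}{n_0+N}}+\iota\, d\sqrt N\right\}. \tag{1}
$$

This holds for all values of the parameters. With individual reports and $\tau=1$, an unknown effect on the labels therefore costs only a constant factor. Historical data can remove the dependence on $m$, but in the worst case they reduce no other term.

We attain (1) with PRedict-then-Optimize with Perturbed Stages (PROPS). When $\iota=0$, after preprocessing the action set once, PROPS solves one linear optimization problem per individual.

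## 2 Related Work

The closest work is Shi et al. (2022). Table 1 compares their results with ours.

| Cost reports | Labels shift | Shi et al. (2022) | Minimax regret (this paper) |
|---|---|---|---|
| Per individual | No | $\tilde O(n\sqrt{dmT})$, Theorem 4 | $n+\sqrt{d(d+m)nT}$ |
| Per individual | Yes | $\tilde O(m^{1/3}d^{2/3}nT^{2/3})$, Theorem 7 | $n+\sqrt{d(d+m)nT}$ |
| Per round | No | Not analyzed | $nd+d\sqrt T+\sqrt{dmnT}$ |
| Per round | Yes | Not analyzed | $nd+\sqrt{d(d+m)nT}$ |

*Table 1: Regret for $\tau=1$ and $n_0=0$. The last column is tight up to constants after taking the minimum with $nT$.*

The first of their bounds needs a correction. Its proof applies a result of Dani et al. (2008) with $m$ in place of the action dimension $d$. Restoring $d$ gives $\tilde O(nd\sqrt T+\sqrt{dmnT})$. Our lower bound rules out the printed rate when $n,m$ are fixed and $T=d^2$ grows.

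Linear bandits are the special case without features or labels. There, Wang (2026) and Gopalan (2027) obtain $O(d\sqrt T)$ expected regret, the latter with one linear optimization per round. PROPS builds directly on Gopalan's work. We take from it the doubling stages, the frozen estimates and the Gaussian perturbations. In the analysis, we also take its convex potential, its reflection inequality, and its comparison of the estimation error with a Gaussian. That paper has no features, vector observations, grouped reports or learned predictor. To handle these, we use matrix perturbations, a label model anchored at the current policy, and one exploration sample shared among all stages. We remove the logarithm by a spectral splitting argument that covers all of these cases, using a trace potential as in Carpentier et al. (2020).

Contextual linear bandits allow features (Hanna et al., 2023) and batches (Chan et al., 2021; Zhang et al., 2021), and aggregate feedback has been studied in linear MDPs (Cassel et al., 2024). These works learn from scalar rewards. Viewed that way, our problem has order $d(m+\iota d)$ parameters. Even for $n=1$, discretizing the actions and applying the bound of Li et al. (2019) gives only $\tilde O(d\sqrt{(m+\iota d)T})$. Part of our gain over PROOF comes simply from pooling its $n$ separate bandits. Pooling alone retains the logarithmic factors and the optimistic step, which is NP-hard in general (Dani et al., 2008).

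Labels that respond to decisions are studied in performative prediction. Jagadeesan et al. (2022) use optimism to obtain $\tilde O(\sqrt T)$ regret for linear shifts, without features or an unmodeled cost. To separate the shift from an arbitrary function of the features, we use the action centering of Greenewald et al. (2017) and Krishnamurthy et al. (2018).

Finally, predict-then-optimize with partial feedback has been studied offline by Hu et al. (2024). Benslimane et al. (2026) study it online and prove stationarity guarantees for a policy gradient method.

## 3 Bandit Data-Driven Optimization with Grouped Reports

Procedure 1 describes the interaction. The group size $b$ divides $n$, and $\dagger$ denotes transpose.

> **Procedure 1: Bandit data-driven optimization with grouped reports**
>
> 1. Receive $n_0$ initial triples $(x,w,c)$ of features, interventions and labels.
> 2. For $t=1,\dots,T$:
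>    - Observe features $x_1^t,\dots,x_n^t$ and choose $w_1^t,\dots,w_n^t\in W$.
>    - Observe the labels $c_i^t=f(x_i^t)+Gw_i^t+\epsilon_i^t$.
>    - For each of the $n/b$ consecutive groups $I$ of size $b$, observe $\sum_{i\in I}(c_i^t+\mu)^\dagger w_i^t+\eta_I^t$.

All features are i.i.d. from an unknown distribution $D_x$ on $\mathbb R^m$. The noises $\epsilon\sim\mathcal N(0,\sigma^2I_d)$ and $\eta\sim\mathcal N(0,\tau^2)$ are mutually independent and independent of the features. We assume $\tau\ge0$ is known. The initial labels follow the same model, with interventions in $W$ that are arbitrary functions of the initial features.

The function $f$ and the vector $\mu$ are unknown. The matrix $G$ is known to be zero if $\iota=0$ and is unknown if $\iota=1$. The framework of Shi et al. has $b=n$, and their algorithms use $b=1$.

Because labels are observed, we can subtract the known cost from a report and divide by $b$. This leaves

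$$
y=\mu^\dagger\bar w+\mathcal N(0,\nu^2),\qquad \nu=\tau/b,
$$

where $\bar w$ is the average intervention in the group.

The mean cost is $\ell(x,w)=w^\dagger(f(x)+Gw+\mu)$. Let $\pi^*(x)$ minimize it over $W$, with all ties broken measurably. As in Shi et al., regret is an expectation:

$$
R_T=\mathbb E\sum_{t=1}^T\sum_{i=1}^n r(x_i^t,w_i^t),\qquad r(x,w)=\ell(x,w)-\ell(x,\pi^*(x)).
$$

## 4 Algorithms and Regret Analysis

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The known set $W$ is a compact subset of the unit ball of $\mathbb R^d$. We may assume that it spans $\mathbb R^d$, since otherwise we project onto its span. We normalize

$$
\sigma\le1,\qquad \|f(x)\|\le1\ \text{ almost surely},\qquad \|G\|\le1,\qquad \max_{w\in W}|\mu^\dagger w|\le1 .
$$

Larger bounds are handled by rescaling labels and costs. Thus $|\ell|\le3$ and $0\le r\le6$. We call the labels *linear* if $f(x)=Fx$ for some matrix $F$.

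The letter $C$ and the notation $O(\cdot)$ in our results refer to universal constants. Appendix A contains the proofs.

### 4.1 The Prediction Step

We begin with a predictor for linear labels that works for every $D_x$. Represent a data point by the row $x$ if $\iota=0$, and by the row $(x,w)$ if $\iota=1$. To predict at a query row, add that row to the training data with label zero, and return its least squares fitted value. We call this *padded least squares*. The device comes from Vovk (2001) and Azoury and Warmuth (2001), and the leave-one-out analysis follows Forster and Warmuth (2002).

**Lemma 1.** *Suppose the labels are linear. Train padded least squares on $n'$ initial points and $N'$ new points. If $\iota=1$, suppose the new points are collected under a policy $\pi$ that was chosen beforehand, without using those $n'$ initial labels. At a fresh $x$, the prediction $\hat h(x)$ of $h(x)=f(x)+G\pi(x)$ satisfies*

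$$
\mathbb E\|\hat h(x)-h(x)\|^2\le 4d\left(\frac{m}{n'+N'+1}+\frac{\iota d}{N'+1}\right).
$$

### 4.2 PROPS: Predict-then-Optimize with Perturbed Stages

We first take $\iota=0$. Call a list $v_1,\dots,v_L\in W$ a *spanner* if $B=\sum_l v_lv_l^\dagger$ is invertible and $w^\dagger B^{-1}w\le1$ for all $w\in W$. These are the volumetric spanners of Hazan and Karnin (2016).

PROPS starts by playing a spanner. Each later stage needs a rough estimate of $\mu$ that is independent of earlier decisions. Replaying the spanner in every stage would multiply its cost by the number of stages. We instead split the first estimate into independent copies by Gaussian data fission (Leiner et al., 2021).

> **Algorithm 2: PROPS**
>
> **Initialize.** Find a spanner. Let $N_1$ be the least multiple of $n$ with $N_1\ge bL$. Among the first $N_1$ individuals, give $v_l$ to everyone in group $l$ for $l\le L$, and give $v_1$ to the rest. Set $\tilde\mu=B^{-1}\sum_{l\le L}y_lv_l$ and $\hat\ell_1=0$.
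>
> **For** stages $k=1,2,\dots$, with $N_k=2^{k-1}N_1$ and $\rho_k=k(k+1)$:
>
> 1. Draw $\zeta_k\sim\mathcal N(0,\nu^2B^{-1})$. Set $\tilde\mu_k=\tilde\mu+\sum_{j=1}^{k-1}\zeta_j-k\zeta_k$ and $V=B/\rho_k$.
> 2. *Cost phase.* For each of the next $N_k/b$ groups, draw a standard Gaussian row $Z\in\mathbb R^{1\times d}$. Give each member, with features $x$, the intervention
> $$\arg\min_{w\in W}\ \hat\ell_k(x,w)-16\nu\, ZV^{-1/2}w .$$
> Then add $\bar w\bar w^\dagger$ to $V$.
> 3. Set $\hat\mu_k=V^{-1}\big(B\tilde\mu_k/\rho_k+\sum y\bar w\big)$, summing over the groups of this phase.
> 4. Train a predictor $\hat h_k$ of $h_k=f$. Set $\hat\ell_{k+1}(x,w)=w^\dagger(\hat h_k(x)+\hat\mu_k)$.

Updating $V$ requires no feedback, so it can be done within a round. Every phase ends at the end of a round, and the algorithm stops after round $T$. The learner in Step 4 may use any triples $(x,w,c)$ seen so far, but not the cost reports.

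**Lemma 2.** *A spanner with $L=2d$ exists. For any spanner, the vectors $\tilde\mu_k$ are independent, and $\tilde\mu_k\sim\mathcal N(\mu,\nu^2\rho_kB^{-1})$.*

Let $K$ be the number of stages begun. Let $\mathcal E_k=\mathbb E\|\hat h_k(x)-h_k(x)\|$ be the prediction error at a fresh $x$. The next lemma separates the price of exploration from the price of prediction.

**Lemma 3.** *For any $f$ and any learner, Algorithm 2 has regret*

$$
O\left(n+bL+\tau d\sqrt{N/b}+\sum_{k<K}N_k\mathcal E_k\right).
$$

For linear labels, we train padded least squares on the initial data and the current cost phase. This gives our improvement of the main theorem of Shi et al.

**Theorem 4.** *For linear labels, $\iota=0$ and $L=2d$, Algorithm 2 has regret*

$$
O\left(\min\left\{N,\ n+bd+\tau d\sqrt{N/b}+N\sqrt{\frac{dm}{n_0+N}}\right\}\right).
$$

The spanner depends only on $W$, but one of size $2d$ may be expensive to find. A larger one is always available. Polynomially many linear optimizations over $W$ find $d$ actions that represent every $w\in W$ with coefficients in $[-2,2]$ (Awerbuch and Kleinberg, 2008). Repeating each of them $4d$ times gives a spanner with $L=4d^2$, which replaces $bd$ by $bd^2$ in the bound. For $b=\tau=1$ this loses nothing, because $\min\{N,d^2\}\le d\sqrt N$. In the setting of PROOF, the optimal rate is thus attained in polynomial time given linear optimization over $W$.

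### 4.3 When Interventions Shift the Labels

Now let $\iota=1$. Interventions are chosen using the features, so $Gw$ is confounded with $f(x)$. Tossing a coin between two interventions removes the confounding, but it only measures $G$ applied to their difference.

We arrange the model so that differences suffice. For the greedy policy $\pi_k$, write

$$
f(x)+Gw=h_k(x)+G(w-\pi_k(x)),\qquad h_k(x)=f(x)+G\pi_k(x).
$$

Coin tosses estimate the second summand. Estimating $h_k$ is ordinary supervised learning from i.i.d. data collected under $\pi_k$. The learner may now use $\pi_k$ as well as the triples.

> **Algorithm 3: PROPS with label shifts**
>
> Run Algorithm 2, replacing Step 4 by the following steps.
>
> 4. Let $\pi_k(x)=\arg\min_{w\in W}\hat\ell_k(x,w)$. Reset $V=I$.
> 5. *Effect phase.* For each of the next $N_k$ individuals, draw a standard Gaussian matrix $Z\in\mathbb R^{d\times d}$ and compute the candidate
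> $$w'=\arg\min_{w\in W}\ \hat\ell_k(x,w)-128\,w^\dagger ZV^{-1/2}(w-\pi_k(x)).$$
> Draw a uniform sign $\chi$. Play $w'$ if $\chi=1$ and $\pi_k(x)$ otherwise. Set $z=(w'-\pi_k(x))/2$ and add $zz^\dagger$ to $V$.
> 6. Set $\hat G_k=\big(\sum\chi\, c\,z^\dagger\big)V^{-1}$, summing over this phase.
> 7. *Label phase.* Play $\pi_k$ on the next $N_k$ individuals, and train a predictor $\hat h_k$ of $h_k$.
> 8. Set $\hat\ell_{k+1}(x,w)=w^\dagger\big(\hat h_k(x)+\hat G_k(w-\pi_k(x))+\hat\mu_k\big)$.

Although $G$ has $d^2$ entries, the perturbation is charged only through its operator norm. Exploring $G$ therefore costs no more than a $d$-dimensional linear bandit.

**Lemma 5.** *For any $f$ and any learner, Algorithm 3 has regret*

$$
O\left(n+bL+\tau d\sqrt{N/b}+d\sqrt N+\sum_{k<K}N_k\mathcal E_k\right).
$$

For linear labels, we train padded least squares on the current label phase and on $\lfloor n_0N_k/N\rfloor$ previously unused initial points. This is the only use of the horizon in either algorithm.

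**Theorem 6.** *For linear labels, $\iota=1$ and $L=2d$, Algorithm 3 has regret $O(\mathcal R)$, with $\mathcal R$ as in (1).*

In stage $k$, we evaluate $\pi_1(x),\dots,\pi_k(x)$ in turn. Each individual requires at most $2+\log_2T$ minimizations of a quadratic over $W$. These may be nonconvex, as is the planner's problem when $G$ is known.

### 4.4 PROPS Accepts Other Learners and Costs

Lemmas 3 and 5 require no structure on $f$ beyond boundedness, and no confidence sets from the learner. If a learner achieves $\mathcal E_k\le AN_k^{-\beta}$ for some $\beta\in(0,1/2]$, its contribution to the regret is $O(AN^{1-\beta})$.

When $\iota=0$, the known cost can also be a general function $p(c,w)$, and the label noise can be arbitrary. It suffices that $\ell^p(x,w)=\mathbb E[p(c,w)\mid x]$ is bounded by one in absolute value and continuous in $w$. Replace $w^\dagger\hat h_k(x)$ by an estimate $\hat\ell^p_k(x,w)$ that is continuous in $w$. Lemma 3 then holds with $\mathcal E_k=\mathbb E\max_w|\hat\ell^p_k(x,w)-\ell^p(x,w)|$.

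## 5 Matching Lower Bounds

Define

$$
R^*=\sup_W\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}R_T .
$$

An instance specifies $D_x$, $F$, $G$, $\mu$, $\sigma$ and the initial interventions, with linear labels and the normalization of Section 4.

**Theorem 7.** *For all $n,T,d,m\ge1$, $n_0\ge0$, $b$ dividing $n$, $\tau\ge0$ and $\iota\in\{0,1\}$,*

$$
\mathcal R/C\le R^*\le C\,\mathcal R .
$$

Each term of (1) has its own cause. The first round is played without information about $\mu$, which costs $n$. Even noiseless reports reveal only one direction of $\mu$ each, which costs $bd$. The other three terms are the statistical costs of learning $\mu$, $F$ and $G$. All the hard instances have convex $W$, $\|x\|\le1$, and a single default intervention in the initial data.

## 6 Conclusion

We determined the minimax regret of bandit data-driven optimization with linear labels up to universal constants, including the effects of historical data, aggregated reports and label shifts. The same algorithm works with arbitrary predictors, whose error enters additively.

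Our results concern expected regret, use Gaussian report noise of known variance, and have unoptimized constants. We did not treat the finite-action variant of Shi et al., in which each action has an unrelated label model.

## Appendix A: Proofs Omitted from the Main Text

### A.1 Prediction and Initialization

**Proof of Lemma 1.** Stack the training rows and the query row, and index the query by $*$. Let $H$ be the orthogonal projector onto the column space of this matrix, and put $\lambda=H_{**}\in[0,1]$. The prediction is $\sum_{i\ne*}H_{*i}c_i$. Since $H$ fixes the noiseless labels,

$$
\hat h(x)-h(x)=-\lambda h(x)+\sum_{i\ne *}H_{*i}\epsilon_i .
$$

These noises are independent of the rows. Also $\sum_{i\neq*}H_{*i}^2=\lambda-\lambda^2$ and $\|h(x)\|\le2$. Given the rows, the mean squared error is thus at most $4\lambda^2+d\lambda(1-\lambda)\le4d\lambda$.

Write $H=H^x+H'$, where $H^x$ projects onto the span of the $m$ feature columns. Then $H'$ is a projector of rank at most $\iota d$. All features are i.i.d., so the diagonal entries of $H^x$ have equal means. This gives $\mathbb EH^x_{**}\le m/(n'+N'+1)$. If $\iota=1$, the new rows and the query are exchangeable given $\pi$ and the initial rows. This gives $\mathbb EH'_{**}\le d/(N'+1)$. ∎

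**Proof of Lemma 2.** We use the known determinant argument; see Bhaskara et al. (2023). Choose $2d$ points of $W$, with repetition allowed, to maximize $\det B$. The maximum is positive because $W$ spans $\mathbb R^d$.

For $w\in W$, let $B_+=B+ww^\dagger$. The values $v^\dagger B_+^{-1}v$ of the $2d+1$ points sum to $d$, so one is at most $1/2$. Deleting that point and using maximality gives

$$
\det B\ge\tfrac12\det B_+=\tfrac12(1+w^\dagger B^{-1}w)\det B .
$$

Hence $w^\dagger B^{-1}w\le1$.

For the second claim, put $\zeta_0=\tilde\mu-\mu$. Then $\zeta_0,\zeta_1,\dots$ are i.i.d. $\mathcal N(0,\nu^2B^{-1})$, and

$$
\tilde\mu_k-\mu=\zeta_0+\dots+\zeta_{k-1}-k\zeta_k .
$$

The coefficient vectors $(1,\dots,1,-k,0,\dots)$ are mutually orthogonal and have squared lengths $k+k^2=\rho_k$. ∎

### A.2 One Perturbed Phase

We measure errors with a version of the potential of Gopalan (2027). For a function $\phi(x,w)$ that is continuous in $w$, define

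$$
\phi^\circ(x,w)=\phi(x,w)-\phi(x,\pi^*(x)),\qquad
\Psi_x(\phi)=\max_{w\in W}\{\phi^\circ(x,w)-r(x,w)\},
$$

and let $\Psi(\phi)=\mathbb E_x\Psi_x(\phi)$ for a fresh $x$. The definition gives three properties.

- **(P1)** $\Psi_x$ is nonnegative and convex, and $\Psi_x(0)=0$. In particular, $\Psi_x(\phi)\le\frac14\Psi_x(4\phi)$.
- **(P2)** $\phi^\circ(x,w)\le\frac14r(x,w)+\frac14\Psi_x(4\phi)$ for every $w$.
- **(P3)** $\Psi(\phi+\phi')\le\Psi(\phi)+2\,\mathbb E_x\max_w|\phi'(x,w)|$.

We also use two Gaussian facts.

- **(G1)** Increasing the covariance of a centered Gaussian in the semidefinite order cannot decrease the mean of a convex function. This follows by adding an independent Gaussian and applying Jensen's inequality.
- **(G2)** If $Z$ is a standard Gaussian matrix of size $1\times d$ or $d\times d$, then $\mathbb E\|Z\|\le2\sqrt d$, and $\|Z\|-\mathbb E\|Z\|$ is 1-sub-Gaussian (Davidson and Szarek, 2001). Hence $\mathbb E\|Z\|^2\le5d$, and $M$ copies satisfy $\mathbb E\max_j\|Z_j\|\le2\sqrt d+\sqrt{2\log M}$.

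We treat the cost and effect phases of stage $k$ together. Each has $M$ steps and associates a function $[\Delta]$ with a matrix $\Delta$, as follows.

| Phase | One step | $M$ | $[\Delta] (x,w)$ | $z_j$ | $V_1$ | $\alpha$ |
|---|---|---|---|---|---|---|
| Cost | a group | $N_k/b$ | $\Delta w$ | $\bar w$ | $B/\rho_k$ | $16\nu$ |
| Effect | an individual | $N_k$ | $\frac12w^\dagger\Delta(w-\pi_k(x))$ | $\frac12(w'-\pi_k(x))$ | $I$ | $256$ |

At step $j$, each individual's candidate minimizes $\hat\ell_k-\xi_j$, where $\xi_j=\alpha[Z_jV_j^{-1/2}]$. In the cost phase the candidate is always played. The update is $V_{j+1}=V_j+z_jz_j^\dagger$. In both phases, for every $\Delta$,

$$
\text{the average of }[\Delta]\text{ over the candidates of step }j\text{ is at most }\|\Delta z_j\|. \tag{2}
$$

For the phase in question, define $\Phi(V)=\mathbb E_Z\Psi\big(\tfrac\alpha2[ZV^{-1/2}]\big)$. By (G1), $\Phi$ is nonincreasing in $V$. Finally, put

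$$
e_k=\ell-\hat\ell_k,\qquad
a_k=\tfrac14\mathbb E\big[\Psi(4e_k)+\Psi(-4e_k)\big],\qquad
\delta_k=\left(\frac{\tau}{\sqrt b}+\iota\right)\frac{d}{\sqrt{N_k}} .
$$

**Lemma 8.** *In either phase, let $r_j$ be the expected average of $r$ over the candidates of step $j$. Then*

$$
\frac1{2M}\sum_{j=1}^Mr_j+\frac32\,\mathbb E\Phi(V_{M+1})\le a_k+C\delta_k .
$$

**Proof.** *Step 1: split the perturbation.* Let $J=J(j)$ be the largest power of two not exceeding $j$. Set

$$
S=V_J^{1/2}V_j^{-1}V_J^{1/2},\qquad Q=V_j^{-1/2}V_J^{1/2}S^{-1/2}.
$$

The matrix $Q$ is orthogonal and is determined by earlier steps. Given those steps, $\tilde Z=Z_jQ$ is therefore standard Gaussian. Moreover, $\|\tilde Z\|=\|Z_j\|$ and $Z_jV_j^{-1/2}=\tilde ZS^{1/2}V_J^{-1/2}$.

Let $P$ project onto the eigenspaces of $S$ with eigenvalue above $1/64$. Then $\xi_j=\xi'+\xi''$, where

$$
\xi'=\alpha\big[\tilde Z(I-P)S^{1/2}V_J^{-1/2}\big],\qquad
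\xi''=\alpha\big[\tilde ZPS^{1/2}V_J^{-1/2}\big].
$$

The matrix defining $4\xi'$ has conditionally independent rows, each with covariance at most $\frac{\alpha^2}{4}V_J^{-1}$. Writing $\Phi_j=\mathbb E\Phi(V_j)$, we get from (G1) that

$$
\mathbb E\Psi(4\xi')\le\Phi_J. \tag{3}
$$

Let $X_j$ be the average of $\xi''$ over the candidates, and let $s_j=(z_j^\dagger V_j^{-1}z_j)^{1/2}$. We have $PS\preceq S$ and $PS\preceq64S^2$. Thus (2) gives

$$
X_j\le\alpha\|Z_j\|\min\big\{s_j,\ 8\|V_J^{1/2}V_j^{-1}z_j\|\big\}. \tag{4}
$$

*Step 2: bound one step.* The candidate $w$ for features $x$ maximizes $(e_k+\xi_j)^\circ-r$. Applying (P2) to $e_k$ and $\xi'$,

$$
\begin{aligned}
r(x,w)+\Psi_x(e_k+\xi_j)&=(e_k+\xi'+\xi'')^\circ(x,w)\\
&\le\tfrac12r(x,w)+\tfrac14\Psi_x(4e_k)+\tfrac14\Psi_x(4\xi')+(\xi'')^\circ(x,w).
\end{aligned}
$$

The function $\xi_j/2$ is the midpoint of $e_k+\xi_j$ and $-e_k$. Hence (P1) gives the reflection inequality

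$$
\Psi_x(e_k+\xi_j)\ge2\Psi_x(\xi_j/2)-\tfrac14\Psi_x(-4e_k).
$$

The features $x$, the draw $Z_j$ and the earlier steps are independent. In particular, $\mathbb E\,\xi''(x,\pi^*(x))=0$. Combine the two displays, average over the step, and use (3):

$$
\tfrac12r_j+2\Phi_j\le a_k+\tfrac14\Phi_{J(j)}+\mathbb EX_j .
$$

The sequence $\Phi_j$ is finite, nonnegative and nonincreasing, and $J(j)\ge\lceil j/2\rceil$. So $\sum_{j\le M}\Phi_{J(j)}\le2\sum_{j\le M}\Phi_j$. Summing over $j$ and using $\Phi_j\ge\Phi_{M+1}$ yields

$$
\tfrac12\sum_jr_j+\tfrac32M\Phi_{M+1}\le Ma_k+\mathbb E\sum_jX_j. \tag{5}
$$

*Step 3: sum the remainders.* For any fixed $J$, the Sherman–Morrison formula gives

$$
\sum_{j=J}^M\frac{\|V_J^{1/2}V_j^{-1}z_j\|^2}{1+s_j^2}
=\sum_{j=J}^M\Big(\operatorname{tr}(V_JV_j^{-1})-\operatorname{tr}(V_JV_{j+1}^{-1})\Big)\le d. \tag{6}
$$

First consider the steps with $s_j\le1$ in a dyadic block $J\le j<2J$. Their numerators in (6) sum to at most $2d$. By (4), Cauchy–Schwarz and (G2), their expected contribution to $\sum_jX_j$ is at most $8\alpha\sqrt{5dJ}\sqrt{2d}$. The sum over all blocks is at most $C\alpha d\sqrt M$.

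In the effect phase, $V_j\succeq I$ and $\|z_j\|\le1$, so there are no other steps.

In the cost phase, $z_j$ lies in the convex hull of $W$, so $z_j^\dagger V_1^{-1}z_j\le\rho_k$. Cauchy–Schwarz then gives $s_j^4\le\rho_k\|V_1^{1/2}V_j^{-1}z_j\|^2$. If $s_j>1$, the $j$th term of (6) with $J=1$ is therefore at least $s_j/(2\rho_k)$. It follows that $\sum_{j:s_j>1}s_j\le2\rho_kd$. By (4) and (G2), these steps contribute at most

$$
C\alpha d\,\rho_k\sqrt{d+\log M}.
$$

Put $u=M/d$. Since $L\ge d$, we have $u\ge2^{k-1}$, and so

$$
\rho_k\sqrt{d+\log M}\le(2+\log_2u)^2\sqrt{d(2+\log u)}\le C\sqrt{du}=C\sqrt M .
$$

Thus $\mathbb E\sum_jX_j\le C\alpha d\sqrt M\le CM\delta_k$ in both phases. Dividing (5) by $M$ proves the lemma. ∎

### A.3 The Error of the Next Model

The new error is $e_{k+1}=e^h+e^\mu+e^G$, where

$$
e^h=w^\dagger(h_k(x)-\hat h_k(x)),\qquad
e^\mu=w^\dagger(\mu-\hat\mu_k),\qquad
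e^G=w^\dagger(G-\hat G_k)(w-\pi_k(x)).
$$

Let $\Phi^{\rm cost}$ and $\Phi^{\rm eff}$ denote $\mathbb E\Phi(V_{M+1})$ in the two phases of stage $k$. When $\iota=0$, set $e^G=0$ and $\Phi^{\rm eff}=0$.

**Lemma 9.** *For either sign, $\mathbb E\Psi(\pm8e^\mu)=\Phi^{\rm cost}$ and $\mathbb E\Psi(\pm8e^G)\le\Phi^{\rm eff}$.*

**Proof.** In each phase, write $V=V_{M+1}$.

*The vector $\mu$.* Condition on all features, label noises, signs $\chi$, draws $Z$ and randomness of the learner. Condition also on the report noises of stages $1,\dots,k-1$ and on $\tilde\mu_1,\dots,\tilde\mu_{k-1}$. The initialization reports affect decisions only through these copies, so all $\bar w_j$ of the current cost phase are now fixed.

By Lemma 2, $\tilde\mu_k$ and the current report noises remain independent, with their original laws. Hence $\hat\mu_k-\mu$ is centered Gaussian with covariance

$$
\nu^2V^{-1}\Big(B/\rho_k+\sum_j\bar w_j\bar w_j^\dagger\Big)V^{-1}=\nu^2V^{-1}.
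$$

Since $\alpha/2=8\nu$, the first claim follows.

*The matrix $G$.* Condition on the history before the effect phase, and on the features and draws $Z_j$ of that phase. This fixes all candidates $w_j'$, all $z_j$, and $V$. Put

$$
\beta_j=f(x_j)+\tfrac12G(w_j'+\pi_k(x_j)),\qquad \epsilon_j'=\chi_j\epsilon_j .
$$

Then $\|\beta_j\|\le2$ and $\chi_jc_j=Gz_j+\chi_j\beta_j+\epsilon'_j$. The signs $\chi_j$ and the vectors $\epsilon_j'\sim\mathcal N(0,\sigma^2I)$ are all independent. We obtain

$$
G-\hat G_k=GV^{-1}-U,\qquad U=\sum_j(\chi_j\beta_j+\epsilon_j')z_j^\dagger V^{-1}.
$$

Since $e^G=2[G-\hat G_k]$, convexity gives

$$
\Psi(\pm8e^G)\le\tfrac12\Psi(\pm32[GV^{-1}])+\tfrac12\Psi(\mp32[U]). \tag{7}
$$

We bound the conditional mean of each potential on the right by $\Phi(V)=\mathbb E_Z\Psi(128[ZV^{-1/2}])$. Let $\kappa\ge3/4$ denote the mean absolute value of a standard normal variable.

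For the term with $U$, realize $\chi_j$ as the sign of a standard normal $\gamma_j$. Then $\chi_j=\mathbb E[\gamma_j/\kappa\mid\chi_j]$. By Jensen's inequality, replacing $\chi_j\beta_j$ with $\gamma_j\beta_j/\kappa$ cannot decrease the expectation.

The vectors $\gamma_j\beta_j/\kappa+\epsilon_j'$ are independent centered Gaussians with covariance at most $(4/\kappa^2+1)I\preceq16I$. By (G1), we may replace them with independent $\mathcal N(0,16I)$ vectors. The resulting matrix has independent rows with covariance $16V^{-1}(V-I)V^{-1}\preceq16V^{-1}$. Applying (G1) again gives $\mathbb E\Psi(\mp32[U])\le\Phi(V)$.

For the other term, fix $x$ and $w$. There is a matrix $Y$ of rank at most two such that $[\Delta]^\circ(x,w)=\langle\Delta,Y\rangle$ for all $\Delta$, in the Frobenius inner product. Let $s=\|YV^{-1/2}\|_F$. The nuclear norm of $YV^{-1/2}$ is at most $\sqrt2s$, and $\|GV^{-1/2}\|\le1$. Hence

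$$
|\langle GV^{-1},Y\rangle|=|\langle GV^{-1/2},YV^{-1/2}\rangle|\le\sqrt2\,s .
$$

The variable $\Gamma=128\langle ZV^{-1/2},Y\rangle$ is centered normal with standard deviation $128s$. Its positive part has mean $64\kappa s\ge48s\ge32\sqrt2s$. Because $r\ge0$ and $\Psi_x\ge0$,

$$
\pm32\langle GV^{-1},Y\rangle-r(x,w)
\le\mathbb E_Z\big(\Gamma-r(x,w)\big)_+
\le\mathbb E_Z\Psi_x(128[ZV^{-1/2}]).
$$

Maximizing over $w$ and averaging over $x$ gives $\Psi(\pm32[GV^{-1}])\le\Phi(V)$. The second claim now follows from (7). ∎

### A.4 The Upper Bounds

**Proof of Lemmas 3 and 5.** Initialization costs at most $6N_1\le6(n+bL)$, which settles the case $K=0$. Otherwise,

$$
N_K=N_1+\sum_{k<K}N_k\le N,\qquad \sum_{k\le K}\sqrt{N_k}\le C\sqrt N. \tag{8}
$$

We may assume that all $\mathcal E_k$ with $k<K$ are finite. Since $r\ge0$, we may also let the phases of stage $K$ run to completion.

At the greedy action $w=\pi_k(x)$, we have $r(x,w)\le e_k^\circ(x,w)$. By (P2), its expected regret is at most $\frac43a_k$. Every intervention in stage $k$ is either a candidate or a greedy action. Lemma 8 therefore bounds the regret of that stage by

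$$
CN_k(a_k+\delta_k). \tag{9}
$$

By (P3), convexity and Lemma 9,

$$
\mathbb E\Psi(\pm4e_{k+1})\le8\mathcal E_k+\tfrac12\Phi^{\rm cost}+\tfrac12\Phi^{\rm eff}.
$$

Lemma 8 bounds each of $\Phi^{\rm cost}$ and $\Phi^{\rm eff}$ by $\frac23a_k+C\delta_k$. Consequently,

$$
a_{k+1}\le\tfrac13a_k+4\mathcal E_k+C\delta_k .
$$

Also $a_1\le12$, by (P3) and $|e_1|=|\ell|\le3$. Multiply the recursion by $N_{k+1}=2N_k$ and sum over $k<K$:

$$
\sum_{k\le K}N_ka_k\le12N_1+\tfrac23\sum_{k\le K}N_ka_k+C\sum_{k<K}N_k(\mathcal E_k+\delta_k).
$$

Rearranging, and then using (9) and (8), gives

$$
R_T\le C\Big(N_1+\big(\tau/\sqrt b+\iota\big)d\sqrt N+\sum_{k<K}N_k\mathcal E_k\Big).
$$

When $\iota=0$, this argument uses the known cost only through the boundedness of $\ell$ and the application of (P3) to $e^h$. It thus also proves the extension in Section 4.4. ∎

**Proof of Theorems 4 and 6.** Apply Lemma 1 with $N'=N_k$. Take $n'=n_0$ if $\iota=0$, and $n'=\lfloor n_0N_k/N\rfloor$ if $\iota=1$. In the latter case, (8) shows that disjoint portions of the initial data are available for all $k<K$. The policy $\pi_k$ uses only earlier portions, as Lemma 1 requires.

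In both cases, $n'+N_k+1\ge N_k(n_0+N)/N$. Jensen's inequality gives

$$
N_k\mathcal E_k\le2\sqrt{N_k}\left(\sqrt{\frac{dmN}{n_0+N}}+\iota d\right).
$$

Sum using (8), substitute into Lemma 3 or Lemma 5, and combine with $R_T\le6N$. ∎

### A.5 The Lower Bounds

**Proof of Theorem 7.** The upper bound follows from Theorems 4 and 6. For the lower bound, it suffices to prove $R^*\ge\min\{N,A\}/C$ for each of the five summands $A$ in (1). We lower bound the worst case by an average over instances.

Unless stated otherwise, take $W=[-d^{-1/2},d^{-1/2}]^d$, $\sigma=1$, $F=0$, $G=0$, $\mu=0$, and a constant feature of unit norm. Every initial intervention is the center of $W$.

*The terms $n$ and $bd$.* Let $\mu$ be uniform on the unit sphere. A standard Gaussian vector is a uniform direction times an independent length of mean at most $\sqrt d$. Thus the optimal cost has mean

$$
-\mathbb E\|\mu\|_1/\sqrt d=-\sqrt d\,\mathbb E|\mu_1|\le-\kappa\le-\tfrac34 .
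$$

Consider an intervention $w$ chosen after $j\le d/4$ reports. Fix all randomness other than $\mu$. Then $w$ is a function of $j$ adaptively chosen exact linear measurements of $\mu$. By Gram–Schmidt, adding measurements if necessary, we may take their directions to be orthonormal.

By rotational invariance, after each measurement the unmeasured component of $\mu$ is uniform on a sphere in the remaining subspace. Let $P$ project onto the measured directions. Induction on $j$ shows that the conditional mean of $\mu$ is $P\mu$, and that $\mathbb E\|P\mu\|^2=j/d$. Hence $\mathbb E\,\mu^\dagger w\ge-\sqrt{j/d}\ge-1/2$, and this individual has expected regret at least $1/4$.

This applies to the whole first round, and also to the first $\lfloor d/4\rfloor+1$ groups. So $R^*\ge n/4$ and $R^*\ge\frac14\min\{N,bd/4\}$.

*A testing inequality.* The remaining terms use Assouad's method, as in the standard hypercube lower bound for linear bandits. Let $\omega$ be a uniform sign vector, and let $\psi\in[-1,1]$ be computed from the observations. Suppose that, for every $\omega$, flipping $\omega_j$ changes their law by KL divergence at most $1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. Pairing each $\omega$ with its flip gives

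$$
\mathbb E[1+\omega_j\psi]\ge\tfrac12. \tag{10}
$$

We compute the divergences by the chain rule. When $\mu=0$, cost reports contribute nothing beyond the labels.

*The term $\tau d\sqrt{N/b}$.* Assume $\tau>0$. Take $\mu=\theta\omega$, with

$$
\theta=\min\Big\{d^{-1/2},\ \tfrac\tau2\sqrt{d/(Nb)}\Big\}.
$$

A flip changes the mean of each report by at most $2\theta b/\sqrt d$. Over $N/b$ reports, the divergence is at most $2Nb\theta^2/(d\tau^2)\le1/2$. Here

$$
r(x,w)=\frac{\theta}{\sqrt d}\sum_{j=1}^d\big(1+\omega_j\sqrt d\,w_j\big).
$$

By (10), $R^*\ge N\theta\sqrt d/2=\min\{N/2,\ \tau d\sqrt{N/b}/4\}$.

*The term $N\sqrt{dm/(n_0+N)}$.* Let $x$ be uniform on the standard basis of $\mathbb R^m$. Take $F=\theta\omega$ for $\omega\in\{\pm1\}^{d\times m}$, with

$$
\theta=\min\Big\{d^{-1/2},\ \tfrac12\sqrt{m/(n_0+N)}\Big\}.
$$

Condition on an individual having the $l$th basis vector as its feature. At most $n_0+N$ labels precede the decision, and each has that feature with probability $1/m$. Flipping $\omega_{jl}$ therefore gives divergence at most $2\theta^2(n_0+N)/m\le1/2$. The regret has the same form as above, with $\omega_{jl}$ in place of $\omega_j$. Hence

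$$
R^*\ge N\theta\sqrt d/2=\min\Big\{N/2,\ \tfrac N4\sqrt{dm/(n_0+N)}\Big\}.
$$

*The term $d\sqrt N$, for $\iota=1$.* First let $d\ge2$. Put $\lambda=(2(d-1))^{-1/2}$ and $W=\{2^{-1/2}\}\times[-\lambda,\lambda]^{d-1}$. Let $G$ have first row $(0,\theta\omega^\dagger)$ and all other rows zero, where $\omega\in\{\pm1\}^{d-1}$ and

$$
\theta=\min\Big\{(d-1)^{-1/2},\ \sqrt{(d-1)/(2N)}\Big\}.
$$

Then $\|G\|\le1$. The initial data are uninformative, because $G$ maps the center of $W$ to zero. A flip changes each later mean label by at most $2\theta\lambda$, so the divergence is at most $N\theta^2/(d-1)\le1/2$. For $w=(2^{-1/2},v)$,

$$
r(x,w)=\frac{\theta\lambda}{\sqrt2}\sum_{j=1}^{d-1}\big(1+\omega_jv_j/\lambda\big).
$$

By (10), $R^*\ge N\theta\sqrt{d-1}/4=\frac14\min\{N,\ (d-1)\sqrt{N/2}\}$.

For $d=1$, take $W=[-1,1]$ and $G=\theta\omega$, with $\theta=1/(2\sqrt N)$. The divergence is at most $2N\theta^2=1/2$, and $r(x,w)=\frac\theta2\big(1+\omega(2w^2-1)\big)$. By (10), $R^*\ge\sqrt N/8$. ∎
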